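# A maximal monotone mean of convex functions and pointwise duality for DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toland duality says that $f-g$ and $g^*-f^*$ have the same infimum. We prove a pointwise version. Let $f,g$ be convex functions on a reflexive Banach space which, together with their conjugates, are bounded on bounded sets. Then there is a maximal monotone operator $M$, everywhere defined and onto, which contains all common subgradients of $f$ and $g$ and satisfies
$$f(x)-g(x)=g^*(y)-f^*(y)\qquad\text{for all } y\in M(x).$$
Neither smoothness nor strict convexity is required. For positive definite quadratic forms, $M$ is the matrix geometric mean. Already in the plane, it cannot always be replaced by a subdifferential.

We then treat programs with a set constraint and a cone-convex constraint, assuming the closedness condition (CC), a finite optimal value and the above hypothesis on $g$. Along a maximal monotone operator, the Toland-Fenchel-Lagrange dual objective majorizes the primal one. Equality holds over every interior feasible point, and it is attained over a dense set of feasible points even if the interior is empty.

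**Keywords:** DC programs, Toland-Fenchel-Lagrange duality, maximal monotone operators, geometric mean, closedness conditions, Farkas lemmas.

**AMS:** 90C26, 90C46, 47H05, 49N15.

## 1 Introduction

We study the DC program
$$(\mathrm P)\qquad \begin{array}{rl}\inf & f(x)-g(x)\\ \text{subject to} & x\in C,\ h(x)\in -S.\end{array}$$
Here $X$ is a real reflexive Banach space and $C\subset X$ is closed and convex. The function $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (l.s.c.) and convex, and $g:X\to\mathbb R$ is continuous and convex. The set $S$ is a closed convex cone in a Hausdorff locally convex space, with dual cone $S^+$. The mapping $h$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is l.s.c. for all $\lambda\in S^+$. We put
$$A:=C\cap h^{-1}(-S),\qquad D:=A\cap\operatorname{dom}f,\qquad F:=f+\delta_A,\qquad p:=F-g,$$
and suppose $D\ne\emptyset$. The points of $D$ are called feasible.

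Dinh, Nghia and Vallet [7] studied the Toland-Fenchel-Lagrange dual objective
$$q(y):=\sup_{\lambda\in S^+}\{g^*(y)-(f+\lambda h+\delta_C)^*(y)\},\qquad y\in X^*,$$
under the closedness condition
$$\textbf{(CC)}\qquad \operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*\ \text{ is weak}^*\text{-closed}.$$
They showed that the supremum is then attained, that $q=g^*-F^*$, and that $\inf p=\inf q$. This builds on the duality of Toland [16] and Singer [15] and extends results of Laghdir [10].

The dual problem is again nonconvex, so one wants to know how much of (P) it retains besides the optimal value. Critical points correspond through the set
$$\Gamma:=\{(x,y)\mid y\in\partial F(x)\cap\partial g(x)\}$$
(see [16]), and local minimizers can be transported under additional hypotheses [11]. The strongest result known to us is due to Zhang [18]. Under suitable assumptions, he shows that DC duality preserves the homotopy types of sublevel sets, Morse critical points and min-max values.

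Two maximal monotone operators are classically used to pass from one problem to the other. When the values are finite,
$$y\in\partial g(x)\ \Rightarrow\ q(y)\le p(x),\qquad\qquad y\in\partial F(x)\ \Rightarrow\ q(y)\ge p(x),\tag{1}$$
and both inequalities are strict outside $\Gamma$. We ask whether some maximal monotone operator gives equality.

Theorem 3.1 gives a positive answer whenever $F,g,F^*,g^*$ are bounded on bounded sets. The operator is canonical, and we call it the **monotone mean** of $F$ and $g$. It carries every level set of $p$ onto the level set of $q$ at the same height. If $F+g$ and $F^*+g^*$ are also locally uniformly convex, it is a strictly monotone homeomorphism (Theorem 3.2). The dual problem is then the primal problem written in other coordinates.

For quadratic forms we recover the geometric mean of Pusz and Woronowicz [12]. Familiar means of convex functions, such as the geometric mean of [1] and the proximal average [3], are again convex functions. Example 3.2 shows that the subdifferential of a convex function cannot in general have the properties we require.

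The mean consists of the endpoints of suitable solutions of a differential inclusion on a half-line. Several of the tools are known. The representation of monotone operators by convex functions goes back to Fitzpatrick [8], and our test for maximality follows [5, 14]. The path functional is of Brezis-Ekeland type [4] and is self-dual in the manner studied by Ghoussoub [9]. Barbu [2] used boundary values of solutions on a half-line to define square roots of monotone operators. The new point is to drive the inclusion by the *maximum* of the two Fenchel-Young gaps. An invariant monotone set is then forced to lie where these gaps are equal.

Section 2 collects the results that we quote, and Section 3 constructs the mean. Section 4 treats constraints. There we assume (CC), a finite optimal value, and that $g,g^*$ are bounded on bounded sets; equality can no longer hold on the whole graph in general. Section 5 derives a local Farkas lemma and optimality conditions, and Section 6 deals with semi-definite constraints. Unlike [7], we do not treat nonreflexive spaces.

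## 2 Preliminaries

The norms of $X$ and $X^*$ are written $|\cdot|$, and the pairing is $\langle x,y\rangle$. We refer to [17] for standard convex analysis.

Let $\mathcal B$ be the class of real-valued convex functions $\varphi$ such that $\varphi$ and $\varphi^*$ are bounded on bounded sets. Both functions are then Lipschitz on bounded sets, bounded below and supercoercive, that is, $\varphi(x)/|x|\to\infty$ as $|x|\to\infty$. On $\mathbb R^n$, $\mathcal B$ is the class of finite supercoercive convex functions. Any decomposition into finite convex functions on $\mathbb R^n$ is brought into $\mathcal B$ by adding $\frac12|\cdot|^2$ to both terms.

On $E:=X\times X^*$, with points $z=(x,y)$, we use
$$\|z\|^2=|x|^2+|y|^2,\qquad [z_1,z_2]=\langle x_1,y_2\rangle+\langle x_2,y_1\rangle,\qquad c(z)=\tfrac12[z,z]=\langle x,y\rangle .$$
Note that $c\ge-\frac12\|\cdot\|^2$. Operators are identified with their graphs, so $M\subset E$ is monotone when $c(z_1-z_2)\ge0$ for all $z_1,z_2\in M$.

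The bracket identifies $E^*$ isometrically with $E$. Subdifferentials on $E$ refer to this identification, and so does the conjugate $\Theta^\diamond(w):=\sup_z\{[z,w]-\Theta(z)\}$. Put
$$a(x,y):=F(x)+F^*(y),\qquad b(x,y):=g(x)+g^*(y),\qquad \Psi:=\max\{a,b\}.$$
Then $a^\diamond=a\ge c$ and $b^\diamond=b\ge c$, so $\Psi^\diamond\le\Psi$. Moreover $\Gamma=\{\Psi=c\}$, and $a-b=(F-g)(x)-(g^*-F^*)(y)$ wherever $b$ is finite.

**Lemma 2.1** *Let $\Theta$ be $a$ or $b$, and let $w\in\partial\Theta(z)$. Then $c(w-z)\le-(\Theta-c)(z)$.*

**Proof.** We have $[z,w]=\Theta(z)+\Theta(w)\ge\Theta(z)+c(w)$ and $c(w-z)=c(w)+c(z)-[z,w]$. □

**Lemma 2.2** *[7, Corollary 3.1] Under (CC), $F^*(y)=\min_{\lambda\in S^+}(f+\lambda h+\delta_C)^*(y)$ for every $y\in X^*$.*

**Lemma 2.3** *[13] A maximal monotone operator on a reflexive Banach space is onto if its inverse maps bounded sets into bounded sets.*

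**Lemma 2.4** *[6, Chapter IV] Let $\mu$ be a finite measure. Since $E$ is reflexive, the dual of $L^1(\mu;E)$ is $L^\infty(\mu;E^*)$, and bounded uniformly integrable subsets of $L^1(\mu;E)$ are relatively weakly compact.*

If $\Theta$ is convex, l.s.c. and bounded below, then $u\mapsto\int\Theta(u)\,d\mu$ is weakly l.s.c. on $L^1(\mu;E)$, by Fatou's lemma and convexity. If $\Theta$ is also supercoercive, Lemma 2.4 shows that this functional has weakly compact sublevel sets.

We also use the elementary chain rule. If $\Theta$ is convex and Lipschitz on bounded sets and $u$ is absolutely continuous, then for almost every $t$ one has $(\Theta\circ u)'(t)=[w,u'(t)]$ for all $w\in\partial\Theta(u(t))$.

## 3 The monotone mean of two convex functions

In this section $F,g$ are any proper l.s.c. convex functions with $\Psi(0)<\infty$. Thus $\Psi\ge\Psi^\diamond\ge-\Psi(0)$.

Let $d\mu=e^{2t}dt$ on $(-\infty,0]$; its total mass is $\frac12$. A **path** is a locally absolutely continuous map $u:(-\infty,0]\to E$ with $u,u'\in L^1(\mu;E)$. Define
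$$I(u):=\int\big(\Psi(u)+\Psi^\diamond(u+u')\big)\,d\mu,\qquad H(z):=\inf\{I(u)\mid u(0)=z\}.$$
The **monotone mean** of $F$ and $g$ is
$$M=M(F,g):=\{z\in E\mid H(z)=c(z)\}.$$
It is symmetric in $F,g$, it satisfies $M(F^*,g^*)=M(F,g)^{-1}$, and it is unchanged if $X$ is given an equivalent norm. We write
$$\Delta_u:=\Psi(u)+\Psi^\diamond(u+u')-[u,u+u']\ \ge0 .$$

**Lemma 3.1** *(i) If $I(u)<\infty$ and $s\le0$, then*
$$I(u)-c(u(0))=e^{2s}\big(I(u(s+\cdot))-c(u(s))\big)+\int_s^0\Delta_u\,d\mu .\tag{2}$$
*Moreover, $I(u)-c(u(0))\ge\int\Delta_u\,d\mu$.*

*(ii) $H$ is convex, $H\ge c$, and $\Psi^\diamond\le H\le\Psi$. The set $M$ is monotone and contains $\Gamma$.*

*(iii) For $(x,y)\in M$ and $r>0$,*
$$r|x|\le\sup_{|e|\le r}\Psi(0,y+e),\qquad r|y|\le\sup_{|e|\le r}\Psi(x+e,0).\tag{3}$$

*(iv) Suppose that*
$$\text{for each }\bar z\in E\text{ there is }z\in M\text{ with }\ \tfrac12\|z-\bar z\|^2+c(z-\bar z)=0.\tag{4}$$
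*Then $M$ is maximal monotone, and*
$$\operatorname{dist}(\bar z,M)^2\le4(H-c)(\bar z)\qquad\text{for all }\bar z\in E.\tag{5}$$

**Proof.** (i) The derivative of $e^{2t}c(u(t))$ is $e^{2t}[u,u+u']$. Integration over $[s,0]$ gives (2).

As $s\to-\infty$, the term $e^{2s}I(u(s+\cdot))$ tends to $0$, being the tail of a convergent integral. Also $e^{2s}c(u(s))\le e^{2s}\Psi(u(s))$. The last function is integrable, so it tends to $0$ along some sequence $s\to-\infty$. This proves the inequality.

(ii) Convexity is clear, and (i) gives $H\ge c$. Constant paths give $H\le\frac12(\Psi+\Psi^\diamond)\le\Psi$, whence $\Gamma\subset M$.

Integrating $(e^{2t}u)'$ yields $u(0)=\int u\,d\mu+\int(u+u')\,d\mu$. Jensen's inequality and $\Psi^\diamond\le\Psi$ then give $\Psi^\diamond(u(0))\le I(u)$.

Finally,
$$\tfrac14c(z_1-z_2)=\tfrac12\big(c(z_1)+c(z_2)\big)-c\big(\tfrac{z_1+z_2}2\big)\ge-\tfrac12(H-c)(z_1)-\tfrac12(H-c)(z_2),\tag{6}$$
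so $M$ is monotone.

(iii) On $M$ we have $\langle x,y\rangle\ge\Psi^\diamond(x,y)\ge\langle x,y+e\rangle-\Psi(0,y+e)$. This gives the first bound, and the second is symmetric.

(iv) If $\bar z$ is monotonically related to every point of $M$, the point $z$ in (4) must equal $\bar z$. Hence $M$ is maximal. Estimate (5) follows from (4) and (6). □

Call a path **exact** if $I(u)=c(u(0))$. By Lemma 3.1(i), an exact path satisfies $\Delta_u=0$ a.e. and $u(t)\in M$ for all $t\le0$. Monotonicity of $M$, applied to difference quotients, gives the second of the following relations:
$$u+u'\in\partial\Psi(u),\qquad c(u')\ge0\qquad\text{a.e.}\tag{7}$$

For $\bar z\in E$, put
$$\ell(z):=\tfrac12\|z-\bar z\|^2-[z,\bar z]+c(\bar z).$$
This function is convex and coercive. Direct computation gives
$$c(z)+\ell(z)=\tfrac12\|z-\bar z\|^2+c(z-\bar z)\ge0,\qquad \ell^\diamond(-z)=\ell(z).\tag{8}$$

**Lemma 3.2** *Let $F,g\in\mathcal B$. Then (4) holds, and every point of $M$ is the endpoint $u(0)$ of an exact path.*

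**Proof.** Both $\Psi$ and $\Psi^\diamond$ are bounded on bounded sets, so both are supercoercive. Fix $\bar z$. On $L^1(\mu;E)^2\times E$, consider
$$\mathcal J(u,v,z):=\int\big(\Psi(u)+\Psi^\diamond(v)\big)d\mu+\ell(z)$$
and the closed subspace $\mathcal V:=\{(u,u+u',u(0))\mid u\text{ is a path}\}$. The functional $\mathcal J$ is convex and bounded below, with weakly compact sublevel sets.

Put $\nu(\omega):=\inf_{\omega+\mathcal V}\mathcal J$. This infimum is attained when it is finite, so $\{\nu\le r\}=\{\mathcal J\le r\}+\mathcal V$ is closed. Thus $\nu$ is proper, convex and l.s.c., and
$$\min_{\mathcal V}\mathcal J=\nu(0)=\nu^{**}(0)=\sup_{\zeta\in\mathcal V^\perp}\big(-\mathcal J^*(\zeta)\big).\tag{9}$$

By Lemma 2.4, write $\zeta\in\mathcal V^\perp$ as $(v,w,-z)$ with $v,w\in L^\infty(\mu;E)$ and $z\in E$. Then
$$\int\big([u,v]+[u+u',w]\big)d\mu=[u(0),z]\qquad\text{for every path }u.$$
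Test paths compactly supported in $(-\infty,0)$ give $(e^{2t}w)'=e^{2t}(v+w)$ in the sense of distributions. So $w$ is a bounded Lipschitz path and $v=w+w'$. Test paths with $u(0)\ne0$ then give $z=w(0)$. Consequently,
$$\mathcal J^*(\zeta)=\int\big(\Psi^\diamond(v)+\Psi(w)\big)d\mu+\ell^\diamond(-z)=I(w)+\ell(w(0))\ge0,$$
by Lemma 3.1 and (8). To justify conjugation under the integral, approximate $v,w$ uniformly by countably valued functions and choose subgradients of $\Psi^\diamond,\Psi$ at their values. These subgradients are uniformly bounded.

By (9), some path satisfies $I(u)+\ell(u(0))\le0$. Since $I(u)\ge c(u(0))\ge-\ell(u(0))$, this path is exact and $u(0)$ satisfies (4). If $\bar z\in M$, monotonicity forces $u(0)=\bar z$. □

**Theorem 3.1 (Pointwise Toland duality)** *Let $X$ be reflexive and $F,g\in\mathcal B$. Then $M=M(F,g)$ is maximal monotone and contains $\Gamma$. It has domain $X$ and range $X^*$, both $M$ and $M^{-1}$ are bounded on bounded sets, and*
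$$F(x)-g(x)=g^*(y)-F^*(y)\qquad\text{for all }(x,y)\in M.\tag{10}$$

**Proof.** Maximality follows from Lemmas 3.1 and 3.2. The boundedness follows from (3). Lemma 2.3, applied to $M$ and $M^{-1}$, gives the range and the domain.

Let $z\in M$, and let $u$ be an exact path ending at $z$. Consider a time at which (7) holds, and suppose that $a(u)>b(u)$ at that time. By continuity, $\Psi=a$ near this point of $E$, so $u+u'\in\partial a(u)$. Lemma 2.1 gives
$$0\le c(u')\le-(a-c)(u)<-(b-c)(u)\le0,$$
a contradiction. The case $b(u)>a(u)$ is excluded in the same way.

Thus $a(u)=b(u)$ almost everywhere. By continuity, $a(z)=b(z)$, which is (10). □

Taking the resolvent $T=(\mathrm{Id}+M)^{-1}$ gives an analogue of Moreau's decomposition.

**Corollary 3.1** *If $X$ is a Hilbert space and $F,g\in\mathcal B$, there is a firmly nonexpansive $T:X\to X$ such that $T$ and $\mathrm{Id}-T$ are onto and $(F-g)(Tv)=(g^*-F^*)(v-Tv)$ for all $v\in X$.*

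We next give a condition for $M$ to be a change of variables. Put
$$J_\varphi(x_1,x_2):=\tfrac12\big(\varphi(x_1)+\varphi(x_2)\big)-\varphi\big(\tfrac{x_1+x_2}2\big).$$
Call $\varphi$ locally uniformly convex if $J_\varphi(x_n,x)\to0$ implies $x_n\to x$ for bounded sequences $(x_n)$. For finite convex functions on $\mathbb R^n$, this is strict convexity.

**Theorem 3.2** *Let $F,g\in\mathcal B$, and suppose that $F+g$ and $F^*+g^*$ are locally uniformly convex. Then $M$ is a strictly monotone homeomorphism of $X$ onto $X^*$, and $F-g=(g^*-F^*)\circ M$.*

**Proof.** Let $z_n,z\in M$, with $(z_n)$ bounded and $c(z_n-z)\to0$. We claim that $z_n\to z$.

Choose exact paths $u_n,u$ ending at $z_n,z$. Since $\partial\Psi$ is bounded on bounded sets, (7) shows that these paths are uniformly bounded and uniformly Lipschitz on some interval $[-\tau,0]$. Moreover,
$$\int J_\Psi(u_n,u)\,d\mu\le\tfrac12\big(I(u_n)+I(u)\big)-I\big(\tfrac{u_n+u}2\big)\le\tfrac14c(z_n-z)\to0 .$$
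The integrands are nonnegative and uniformly Lipschitz on $[-\tau,0]$. Hence $J_\Psi(z_n,z)\to0$.

The midpoints $w_n=\frac12(z_n+z)$ satisfy $(H-c)(w_n)\le\frac14c(z_n-z)$. By (5) and (10), $a(w_n)-b(w_n)\to0$. Since $a=b=\Psi$ at $z_n$ and $z$, both $J_a(z_n,z)$ and $J_b(z_n,z)$ tend to $0$. Their sum is
$$J_{F+g}(x_n,x)+J_{F^*+g^*}(y_n,y),$$
which proves the claim.

Applied to constant sequences, the claim shows that $M$ is single-valued, injective and strictly monotone. If $x_n\to x$ or $y_n\to y$, then $(z_n)$ is bounded by (3), and $c(z_n-z)\to0$. So $M$ and $M^{-1}$ are continuous. □

The hypothesis holds for every $F\in\mathcal B$ if $g=\frac12|\cdot|^2$ on a Hilbert space, or if $g\in\mathcal B$ is differentiable and strictly convex on $\mathbb R^n$.

**Example 3.1.** Let $F(x)=\frac12\langle x,Ux\rangle$ and $g(x)=\frac12\langle x,Vx\rangle$, with $U,V$ positive definite matrices. Their geometric mean $W$ is the positive definite solution of $WU^{-1}W=V$. It also satisfies $WV^{-1}W=U$ and $U+V\succeq2W$.

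Solve $x+x'=\frac12W^{-1}(U+V)x$ with any value of $x(0)$, and put $y=Wx$ and $u=(x,y)$. Then $a(u)=b(u)$ and
$$u+u'=\big(\tfrac12(U^{-1}+V^{-1})y,\ \tfrac12(U+V)x\big)\in\partial\Psi(u).$$
The function $\langle x,Wx\rangle$ is nondecreasing in $t$, so $u$ is bounded on $(-\infty,0]$. Letting $s\to-\infty$ in (2) shows that $u$ is exact. Hence $M$ contains the graph of $W$, and so $M=W$.

**Example 3.2.** We exhibit $F,g\in\mathcal B$ on $\mathbb R^2$ for which no proper l.s.c. convex function $\varphi$ satisfies both $\Gamma\subset\partial\varphi$ and (10) on $\partial\varphi$.

For $0<m\le1$, let $\chi_m(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le m$, and $ms-m^2/2$ for $s\ge m$. Choose $m_1\ne m_2$ and put
$$g=\tfrac12|\cdot|^2,\qquad p(x)=\max\{0,\,1-\chi_{m_1}(x_1)-\chi_{m_2}(x_2)\},\qquad F=g+p.$$
The function $F$ is a maximum of two convex functions, and
$$q(y):=(g^*-F^*)(y)=\min_x\{p(x)+\tfrac12|x-y|^2\}.$$

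Suppose that $\varphi$ exists. The function $p$ is constant on each of the connected open sets $U_1=(-\infty,0)^2$ and $U_0=\{\chi_{m_1}(x_1)+\chi_{m_2}(x_2)>1\}$. Therefore $x\in\partial\varphi(x)$ on their closures, and $\varphi-g$ equals a constant $\kappa_i$ on $U_i$. Also $\varphi$ is finite, because the convex hull of $U_0$ is $\mathbb R^2$.

Write $m=m_1$ and $L=1/m+m/2$. Let $y\in\partial\varphi(s,-N)$, where $0<s<L$. Monotonicity with respect to $(0,-N)$ and $(L,-N)$ gives $0\le y_1\le L$. Monotonicity with respect to $(0,-2)$ then gives $y_2\le-2+L^2/(N-2)<-\sqrt2$ for large $N$.

The minimizers defining $q(y)$ lie within $\sqrt2$ of $y$, hence in $\{x_2<0\}$. A one-dimensional computation now gives
$$q(y)=1-my_1\quad(0\le y_1\le L-m),\qquad q(y)=\tfrac12(L-y_1)^2\quad(L-m\le y_1\le L).$$
The equation $q(y)=p(s,-N)$ therefore determines $y_1$:
$$y_1(s)=\begin{cases}s^2/(2m),&0<s\le m,\\ s-m/2,& m\le s\le 1/m,\\ L-\sqrt{2m(L-s)},&1/m\le s<L.\end{cases}$$
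It follows that
$$\kappa_1-\kappa_0=\int_0^L(s-y_1(s))\,ds=\tfrac12+\tfrac{m_1^2}{24}.$$
Exchanging the coordinates gives $\kappa_1-\kappa_0=\frac12+\frac{m_2^2}{24}$, a contradiction.

## 4 Pointwise Toland-Fenchel-Lagrange duality for DC programs with convex constraints

We return to (P), with $F=f+\delta_A$. Throughout this section, $g\in\mathcal B$ and $\inf(\mathrm P)$ is finite. Then $F^*\le g^*-\inf(\mathrm P)$, so $F^*$ is bounded on bounded sets. Translating $X$ leaves $g^*-F^*$ unchanged, so we may suppose that $0\in D$.

### 4.1 Approximation of the constraints

Let $F_k$ be the infimal convolution of $F$ and $\frac k2|\cdot|^2$. Then
$$F_k\in\mathcal B,\qquad F_k\uparrow F,\qquad F_k^*=F^*+\tfrac1{2k}|\cdot|^2 .$$
We write $a_k,\Psi_k,I_k,M_k$ for the objects attached to $(F_k,g)$. Put
$$\Psi_j^-(x,y):=\max\{F_j(x)+F^*(y),\,b(x,y)\},\qquad \Psi_j^+:=\Psi+\tfrac1{2j}\|\cdot\|^2 .$$
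Then
$$\Psi_j^-\le\Psi_k\le\Psi_j^+\quad(k\ge j),\qquad \Psi_j^-\uparrow\Psi,\qquad(\Psi_j^+)^\diamond\uparrow\Psi^\diamond,\qquad(\Psi_j^-)^\diamond\downarrow\Psi^\diamond .\tag{11}$$
For the last limit, note that $\inf_j(\Psi_j^-)^\diamond$ is convex and lies between $-\Psi(0)$ and $b$. It is therefore continuous, and its conjugate is $\Psi$. We also have $-\Psi(0)\le\Psi_k^\diamond\le b\le\Psi_k$.

**Lemma 4.1** *Let $z_k\in M_k$ converge weakly to $z$ along a subsequence, with $c(z_k)\to\kappa$. Let $u_k$ be exact paths for $\Psi_k$ ending at $z_k$. Along a further subsequence, $u_k$ converges weakly in $L^1(\mu;E)$ to some $u$. Put $u(t):=z$ for $t>0$, and*
$$u^\epsilon(t):=\frac1\epsilon\int_t^{t+\epsilon}u(s)\,ds .$$
*Then $u^\epsilon$ is a path ending at $z$, and $I(u^\epsilon)\le\kappa+K\epsilon$ for $0<\epsilon\le1$, with $K$ independent of $\epsilon$. In particular, $H(z)\le\kappa$.*

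**Proof.** We have $\int b(u_k)\,d\mu\le c(z_k)+\frac12\Psi(0)$. Since $b$ is supercoercive, a weakly convergent subsequence exists.

Extend $u_k$ by $z_k$ for $t>0$. Theorem 3.1 gives $\Psi_k^\diamond(z_k)\le\Psi_k(z_k)=b(z_k)$, which is bounded. So, for $0\le s\le1$,
$$I_k(u_k(s+\cdot))\le e^{-2s}c(z_k)+(1-e^{-2s})\,b(z_k)\le c(z_k)+Ks .$$
By Jensen's inequality, $I_k(u_k^\epsilon)\le c(z_k)+K\epsilon$.

For fixed $\epsilon$, the paths $u_k^\epsilon$ and their derivatives $(u_k(\cdot+\epsilon)-u_k)/\epsilon$ converge weakly in $L^1(\mu;E)$ to $u^\epsilon$ and $(u^\epsilon)'$. Weak lower semicontinuity and (11) give, for every $j$,
$$\int\Big(\Psi_j^-(u^\epsilon)+(\Psi_j^+)^\diamond\big(u^\epsilon+(u^\epsilon)'\big)\Big)d\mu\le\kappa+K\epsilon .$$
Monotone convergence in $j$ finishes the proof. □

**Lemma 4.2** *The mean $M=M(F,g)$ satisfies (4), and every point of $M$ is the norm limit of a sequence $z_k\in M_k$.*

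**Proof.** Fix $\bar z\in E$. Lemma 3.2 provides $z_k\in M_k$ with $c(z_k)+\ell(z_k)=0$. Since $c(z_k)\ge\Psi_k^\diamond(z_k)\ge-\Psi(0)$ and $\ell$ is coercive, $(z_k)$ is bounded.

Any subsequence has a further one along which $z_k\rightharpoonup z$ and $c(z_k)\to\kappa$. Then $H(z)\le\kappa$ by Lemma 4.1, and $\ell(z)\le-\kappa$. Since $H\ge c\ge-\ell$, we get $H(z)=c(z)=-\ell(z)=\kappa$. This proves (4).

If $\bar z\in M$, monotonicity forces $z=\bar z$, and
$$\tfrac12\|z_k-\bar z\|^2=-c(z_k)+[z_k,\bar z]-c(\bar z)\to0 .$$
The first subsequence was arbitrary, so the whole sequence converges to $\bar z$. □

### 4.2 The duality theorem

Equality on the whole graph cannot be expected in general. If $A=\{0\}$, the only maximal monotone operator with domain in $A$ is $\{0\}\times X^*$, and $q$ is not constant. The natural replacement is a minimum over $M(x)$.

**Theorem 4.1 (Pointwise Toland-Fenchel-Lagrange duality)** *Suppose that $X$ is reflexive, (CC) holds, $g\in\mathcal B$ and $\inf(\mathrm P)$ is finite. There is a maximal monotone operator $M\supset\Gamma$, with range $X^*$ and $\operatorname{int}D\subset\operatorname{dom}M\subset D$, such that:*

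*(i) $p(x)\le q(y)$ for all $(x,y)\in M$;*

*(ii) $p(x)=q(y)$ for all $(x,y)\in M$ with $x\in\operatorname{int}D$;*

*(iii) for every $x$ in a norm-dense subset of $D$,*
$$f(x)-g(x)=\min_{y\in M(x)}\ \max_{\lambda\in S^+}\big\{g^*(y)-(f+\lambda h+\delta_C)^*(y)\big\}.\tag{12}$$

**Proof.** By Lemma 2.2, $q=g^*-F^*$ and the maximum over $\lambda$ is attained. The mean $M=M(F,g)$ is maximal monotone by Lemmas 4.2 and 3.1. It is onto by (3) and Lemma 2.3.

*Step 1: (i), (ii) and the domain.* Let $(x,y)\in M$ be the norm limit of $(x_k,y_k)\in M_k$. By Theorem 3.1,
$$F_k(x_k)-g(x_k)=q(y_k)-\tfrac1{2k}|y_k|^2\to q(y).$$
Since $F_j\le F_k$ for $j\le k$, we have $F(x)\le\lim F_k(x_k)$. This proves (i) and $\operatorname{dom}M\subset D$. On $\operatorname{int}D$ the function $F$ is continuous, so $F_k\le F$ gives (ii).

Let $\bar x\in D$. Multiply the norm of $X$ by $N$, which changes neither $H$ nor $M$, and apply (5) at $(\bar x,0)$. In the original norm this reads
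$$N^2\operatorname{dist}(\bar x,\operatorname{dom}M)^2\le4\Psi(\bar x,0)<\infty .$$
So $\operatorname{dom}M$ is dense in $D$. If $(x_n,y_n)\in M$ and $x_n\to\bar x\in\operatorname{int}D$, then $(y_n)$ is bounded by (3). Its weak cluster points belong to $M(\bar x)$ by maximality.

To prove (iii), it now suffices to fix $\bar z=(\bar x,\bar y)\in M$ and find points of $M\cap\{a=b\}$ whose first components approach $\bar x$. Take $z_k\in M_k$ converging in norm to $\bar z$. Let $u_k=(x_k(\cdot),y_k(\cdot))$, $u$ and $w:=u^\epsilon$ be as in Lemma 4.1. Below, $K$ denotes constants independent of $k,\epsilon,t$, and $o(1)$ refers to $k\to\infty$ with $\epsilon$ fixed.

*Step 2: uniform bounds.* By Theorem 3.1, $a_k(u_k)=b(u_k)$. Put
$$\beta_k:=(\Psi_k-c)(u_k)=(b-c)(u_k)\ge0 .$$
The chain rule and (7) give $\beta_k'=2c(u_k')\ge0$. Hence $\beta_k\le\beta_k(0)\le K$.

By the formula for the subdifferential of a maximum, at almost every time
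$$u_k+u_k'=\theta(\xi_a,\eta_a)+(1-\theta)(\xi_b,\eta_b),\tag{13}$$
where $\theta\in[0,1]$ and
$$\xi_a\in\partial F_k^*(y_k),\quad\eta_a\in\partial F_k(x_k),\quad\xi_b\in\partial g^*(y_k),\quad\eta_b\in\partial g(x_k).$$

As long as $|x_k(t)-x_k(0)|\le1$, the bound on $\beta_k$ and the supercoercivity of $g^*$ bound $y_k(t)$. Then $\xi_a,\xi_b,\eta_b$ and $x_k'$ are bounded too. So there is $\tau>0$ such that all these quantities are bounded on $[-\tau,0]$, uniformly in $k$. The same holds for $F_k(x_k)=b(u_k)-F_k^*(y_k)$.

From now on we work on $[-\tau,0]$. There $u$ and $w$ are bounded, and the first component of $u$ satisfies
$$|x(t)-\bar x|\le K|t|\qquad\text{a.e.}\tag{14}$$

*Step 3: control of the weight $\theta$.* From (13),
$$\langle x_k',y_k'\rangle=\langle\xi_b-x_k,\eta_b-y_k\rangle+\theta\langle\xi_a-\xi_b,\eta_b-y_k\rangle+\theta\langle x_k',\eta_a-\eta_b\rangle .$$
The left side is nonnegative by (7). The first term on the right is at most $-\beta_k$ by Lemma 2.1, and $\langle x_k',\eta_a\rangle=(F_k\circ x_k)'$. Therefore
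$$\beta_k\le\theta\rho_k,\qquad\text{where }\ \rho_k:=K+(F_k\circ x_k)' .$$
Thus $\rho_k>0$ where $\beta_k>0$. Where $\beta_k=0$ we have $y_k\in\partial F_k(x_k)$, so $(F_k\circ x_k)'=\langle x_k',y_k\rangle$ is bounded. After enlarging $K$, we have $\rho_k\ge0$ a.e. By Step 2, the integrals $\int_{-\tau}^0\rho_k\,dt$ are bounded.

Now put
$$\gamma_k:=\Psi_k(w)-\Psi_k(u_k)-[u_k+u_k',\,w-u_k]\ \ge0 .$$
The subgradient inequalities for the two terms of (13) give
$$\gamma_k\ge\Psi_k(w)-\theta a_k(w)-(1-\theta)b(w)=\theta\,(b-a_k)_+(w).$$
Consequently,
$$\beta_k\,(b-a_k)_+(w)\le\rho_k\gamma_k\qquad\text{a.e.}\tag{15}$$

*Step 4: comparison of $u_k$ and $w$.* By (2), (5) and Lemma 4.1,
$$\operatorname{dist}(w(t),M)\le K\sqrt\epsilon .\tag{16}$$
Let $\Delta_w^k$ be $\Delta_w$ computed with $\Psi_k$. By (11) and dominated convergence, $\int_{-\tau}^0\Delta_w^k\,d\mu\le K\epsilon+o(1)$.

Fenchel's inequality $\Psi_k(u_k)+\Psi_k^\diamond(w+w')\ge[u_k,w+w']$ can be rewritten as
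$$\gamma_k\le\Delta_w^k+e^{-2t}\big(e^{2t}c(w-u_k)\big)' .$$
Integrate this and use $w(0)-u_k(0)\to0$. Uniformly for $s\in[-\tau,0]$, we obtain
$$e^{2s}c\big(w(s)-u_k(s)\big)+\int_s^0\gamma_k\,d\mu\le K\epsilon+o(1).$$
By (16) and Lemma 4.2, $w(-\tau)$ lies within $K\sqrt\epsilon+o(1)$ of the monotone set $M_k$, which contains $u_k(-\tau)$. Hence $c(w(-\tau)-u_k(-\tau))\ge-K\sqrt\epsilon-o(1)$. We conclude that
$$\sup_{[-\tau,0]}c(w-u_k)\le K\epsilon+o(1),\qquad\int_{-\tau}^0\gamma_k\,dt\le K\sqrt\epsilon+o(1).\tag{17}$$

*Step 5: passage to the limit.* The weights $\phi_\epsilon:=\sqrt{(b-a)_+(w)}$ are uniformly bounded, since $a\ge c$. Also $\beta_k\le K\sqrt{\beta_k}$ and $a_k(w)\le a(w)+K/k$. So (15), (17) and the Cauchy-Schwarz inequality give
$$\int_{-\tau}^0\beta_k\phi_\epsilon\,dt\le K\epsilon^{1/4}+o(1).$$
Substitute $\beta_k=b(u_k)-[u_k,w]+c(w)-c(w-u_k)$, and use (17) and weak lower semicontinuity. This yields
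$$\int_{-\tau}^0\big(b(u)-[u,w]+c(w)\big)\phi_\epsilon\,dt\le K\epsilon^{1/4}.\tag{18}$$

Let $\epsilon\to0$. Then $w\to u$ boundedly and almost everywhere. By (16), $u(t)\in M$ a.e., so $c(u)\le a(u)\le b(u)$ by (i). In particular $a(u)$ is bounded. At its Lebesgue points, Jensen's inequality and lower semicontinuity give $a(w)\to a(u)$ almost everywhere. Thus (18) becomes
$$\int_{-\tau}^0(b-c)(u)\,\sqrt{(b-a)(u)}\;dt\le0 .$$
Since $(b-c)(u)\ge(b-a)(u)\ge0$, we get $a(u)=b(u)$ almost everywhere. Together with (14), this proves (iii). □

## 5 A local Farkas lemma and optimality conditions

The Farkas lemma of [7, Theorem 5.1] concerns inequalities on the whole feasible set. On a part $U$ of that set, (1) shows that testing the dual inequality on $\partial g(U)$ is sufficient, while testing it on $\partial F(U)$ is necessary. The mean gives a test that is both.

**Theorem 5.1 (Local Farkas lemma)** *Under the hypotheses of Theorem 4.1, suppose that the restriction of $f$ to $D$ is continuous. Let $U$ be relatively open in $D$, and let $\alpha\in\mathbb R$. The following are equivalent:*

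*(i) $f(x)-g(x)\ge\alpha$ for all $x\in U$;*

*(ii) for each $y\in M(U)$ there is $\lambda\in S^+$ with $g^*(y)-(f+\lambda h+\delta_C)^*(y)\ge\alpha$.*

**Proof.** Statement (ii) says that $q\ge\alpha$ on $M(U)$. It follows from (i) by Theorem 4.1(i). Conversely, (ii) and (12) give $p\ge\alpha$ on a dense subset of $U$, and continuity extends this to $U$. □

Since $M(D)=X^*$, the choice $U=D$ gives a global Farkas lemma. The choice $\alpha=p(\bar x)$ gives the first of the following criteria, and Theorem 3.2 gives the second.

**Corollary 5.1** *(i) Under the hypotheses of Theorem 5.1, $\bar x\in D$ is a local solution of (P) if and only if it has a neighbourhood $U$ in $D$ such that $q\ge p(\bar x)$ on $M(U)$.*

*(ii) Under the hypotheses of Theorem 3.2, $M$ maps the local, strict local and global minimizers of $F-g$ bijectively onto the minimizers of the same kind of $g^*-F^*$.*

## 6 An application: DC programs with semi-definite constraints

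Let $f,g:\mathbb R^n\to\mathbb R$ be convex, let $C\subset\mathbb R^n$ be closed and convex, and let $B_0,\dots,B_n$ be symmetric matrices. Consider
$$(\mathrm{SDP})\qquad\begin{array}{rl}\inf&f(x)-g(x)\\ \text{subject to}&x\in C,\ B_0+\sum_{i=1}^nx_iB_i\succeq0 .\end{array}$$
Write $\hat B^*(\Lambda):=(\operatorname{Tr}[\Lambda B_i])_{1\le i\le n}$. By [7, Section 7], condition (CC) holds when the set
$$\big\{(-\hat B^*(\Lambda),\ \operatorname{Tr}[\Lambda B_0]+r)\ \big|\ \Lambda\succeq0,\ r\ge0\big\}+\operatorname{epi}\delta_C^*\tag{19}$$
is closed. For a compact feasible set, (12) extends to every feasible point.

**Theorem 6.1** *Suppose that the set (19) is closed, that the feasible set $A$ is nonempty and compact, and that $g$ is supercoercive. Then there is a maximal monotone operator $M$, with domain $A$ and range $\mathbb R^n$, such that for every $x\in A$,*
$$f(x)-g(x)=\min_{y\in M(x)}\ \max_{\Lambda\succeq0}\big\{g^*(y)-(f+\delta_C)^*\big(y+\hat B^*(\Lambda)\big)-\operatorname{Tr}[\Lambda B_0]\big\}.$$

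**Proof.** Theorem 4.1 applies with $D=A$, and the maximum above is $q(y)$. Given $x\in A$, Theorem 4.1(iii) provides $(x_j,y_j)\in M$ with $x_j\to x$ and $q(y_j)=p(x_j)$.

The function $g^*$ is supercoercive, while $F^*$ is Lipschitz because $A$ is bounded. So $q$ is continuous and coercive, and $(y_j)$ has a cluster point $y$. Since $M$ is closed, $y\in M(x)$ and $q(y)=p(x)$. By Theorem 4.1(i), this $y$ realizes the minimum. □
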